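# One Count Suffices for Monomial Recovery from Fixed-Weight Payloads

Claude

*Autonomous unpublished manuscript*

## Abstract

A reasoning benchmark is informative only if its questions can be answered from the data supplied. For their $\mathrm{GF}(2)$ reconstruction benchmark, Koplow, Galanti and Poggio certify this with a recovery theorem: intersecting the positive examples reveals the next monomial, with an error probability that decays geometrically in their number. We give a shorter proof under the same hypotheses and with the same bound. Requiring a wrong coordinate to survive changes one factor in the binomial formula for the number of positive examples, and the theorem follows by division. The decoder and the union bound are classical. What we remove is the analysis of the conditioned sample.

## 1 Introduction

When a language model fails a task, the failure says something about its reasoning only if an efficient solver could have succeeded. Koplow et al. (2026) build a benchmark in which a model uncovers a Boolean polynomial one term at a time. Their single theorem, Thm. D.1, provides the required solver. It cancels the known terms and keeps the coordinates that equal one in every positive example. Given that there are $t$ positive examples, it errs with probability at most $m\alpha^t$. Here $m$ counts the coordinates outside the hidden monomial, and $\alpha$ is the fraction of them that equal one in a positive example.

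The original proof is elementary, but it reaches the factor $\alpha^t$ in three steps:

- **(a) Refinement:** It conditions on the positions of the positive examples as well as on their number.
- **(b) Conditional independence:** It argues that the examples in those positions are independent draws from a new distribution.
- **(c) Averaging:** It removes the extra conditioning.

It then derives the binomial law of the number of positive examples for a separate assertion. We observe that this last calculation already gives $\alpha^t$, so all three steps can be dropped.

**Contributions.**

1. We prove the full recovery theorem from one counting formula and a union bound, with no auxiliary lemma (Thm. 3.1).
2. We deduce logarithmic sample complexity by summing that formula, without a tail bound (Cor. A.1). We also reprove the original sample-size corollary with its exact constants (Cor. A.2).

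## 2 Related Work

**Learning a conjunction by elimination.** Discarding every variable that a positive example contradicts goes back to Valiant (1984). Koplow et al. (2026) analyze this rule for inputs of fixed Hamming weight. Theirs is the closest work, and the only earlier proof of this exact statement that we know.

We keep their reduction to a surviving wrong coordinate, their calculation of $\alpha$, and their union bound. Our proof differs in how it computes the survival probability.

**Group testing.** Regard the zeros of an example as a pool and the hidden support as the defective set. The decoder then becomes the COMP algorithm. Chan et al. (2011, Eq. (8)) bound its unconditional error for Bernoulli pools by a union bound. Aldridge et al. (2014) sort tests into types and work with their multinomial counts; see also Aldridge et al. (2019, Sec. 2.3).

We use the same device of sorting rows into types. Our identity is a special case of the textbook calculation for thinning a binomial count, and Cor. A.1 is the fixed-weight counterpart of the bound of Chan et al.

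**Collecting coupons in groups.** Covering a set by independent uniform subsets of fixed size is a classical problem (Stadje, 1990). For $t$ such subsets, a bound of the form $m\alpha^t$ is immediate; see, for example, Berend and Sher (2026, Eq. (3)).

That bound concerns a sample made up of positive examples only. Transferring it to a mixed batch is the purpose of steps (a)–(c). We count mixed batches directly.

## 3 Theory

### 3.1 Problem formulation

**Targets and examples.** An instance consists of fixed supports $S_1,\dots,S_n\subseteq[p]$, each of size $d-1$. Write $M_j(v)=\prod_{i\in S_j}v_i$. At step $g<n$, the solver knows $S_1,\dots,S_g$ and seeks $S:=S_{g+1}$. It receives $K$ rows $(a,v,y)$, where $a$ is a vector of address bits, $v\in\{0,1\}^p$ is the payload, and

$$
y=\Big(\bigoplus_{j=1}^{g}a_jM_j(v)\Big)\oplus M_{g+1}(v).
$$

The $K$ payloads are independent and uniform among the vectors with exactly $w^\star$ ones, where $d-1\le w^\star<p$.

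Call a payload, or its row, *positive* if $S\subseteq\operatorname{supp}(v)$ and *negative* otherwise. Let $T$ be the number of positive rows, and put

$$
m:=p-(d-1),\qquad \alpha:=\frac{w^\star-(d-1)}{m}\in[0,1),\qquad \rho:=\Pr[v\text{ is positive}].
$$

Logarithms are natural, and $0^0=1$.

**The decoder.** Adding the known terms to $y$ modulo two leaves $M_{g+1}(v)$, which tells the solver whether the row is positive. The solver then computes

$$
\widehat S:=\bigcap_{k:\ v^{(k)}\text{ positive}}\operatorname{supp}\big(v^{(k)}\big),
$$

where an empty intersection is $[p]$. It returns $\widehat S$ if $|\widehat S|=d-1$ and reports failure otherwise, in particular when $T=0$. Since $\widehat S\supseteq S$ always holds, it succeeds exactly when $\widehat S=S$. The computation takes $O(K(gd+p))$ operations.

### 3.2 Direct Counting: Proof and Guarantees

**Theorem 3.1** (Polynomial-time recovery; Koplow et al., 2026, Thm. D.1). *In the setting above, $\Pr[T=0]=(1-\rho)^K$, and every possible value $t\ge1$ of $T$ satisfies*

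$$
\Pr[\widehat S=S\mid T=t]\ \ge\ 1-\min\{1,\,m\alpha^t\}.
$$

*Proof.* Fix $i\notin S$. A positive payload is specified by choosing which $\alpha m$ of the $m$ coordinates outside $S$ equal one, so a fraction $\alpha$ of the positive payloads have $v_i=1$.

The event $\{T=t\}$ says that $t$ rows are positive and the rest are negative. The event $\{T=t,\ i\in\widehat S\}$ says that $t$ rows are positive with $v_i=1$ and the rest are negative. The payloads are independent, so

$$
\begin{aligned}
\Pr[T=t]&=\binom Kt\rho^t(1-\rho)^{K-t},\\
\Pr[T=t,\ i\in\widehat S]&=\binom Kt(\alpha\rho)^t(1-\rho)^{K-t}=\alpha^t\Pr[T=t].
\end{aligned}
\tag{1}
$$

The first line at $t=0$ is the first claim. If $\widehat S\ne S$, then $\widehat S$ contains one of the $m$ coordinates $i\notin S$. Summing the second line over these and dividing by $\Pr[T=t]$ bounds the conditional failure probability by $m\alpha^t$. It is also at most $1$. $\square$

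**Sample complexity.** Eq. (1) holds for all $0\le t\le K$, so the binomial theorem sums it in closed form. This shows that $O(\log(p/\delta))$ rows give failure probability at most $\delta$, at every depth $g$, whenever $\rho(1-\alpha)$ is bounded away from zero. App. A gives the statements and proofs.

## 4 Discussion

The two assertions of the recovery theorem come from the same count, evaluated once with $\rho$ and once with $\alpha\rho$ for the selected rows. The only independence used is the one assumed of the sampler, and conditioning enters only in the final division. The original proof was already short, so the saving is modest in absolute terms and involves no new probabilistic technique. It eliminates steps (a)–(c), as well as the concentration inequality previously used to obtain the logarithmic sample bound.

## Appendix A: Logarithmically Many Rows Suffice

**Corollary A.1** (Unconditional recovery). *In the setting of Sec. 3.1,*

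$$
\Pr[\widehat S\ne S]\le m\big(1-\rho(1-\alpha)\big)^K.
$$

*Hence, for $\delta\in(0,1)$, the decoder fails with probability at most $\delta$ whenever*

$$
K\ge\frac{\log(m/\delta)}{\rho(1-\alpha)}.
$$

*Proof.* Summing the second line of (1) over $t$ gives $\Pr[i\in\widehat S]=(1-\rho+\alpha\rho)^K$ for each $i\notin S$. Add these $m$ probabilities, and use $1-x\le e^{-x}$ for the last assertion. $\square$

For small $\alpha$, the sample size stated by Koplow et al. can be lower than this one, so we prove their version too. We use their split at $T_0$ and write out the usual exponential-moment argument behind the Chernoff bound.

**Corollary A.2** (Recovery with the original constants; Koplow et al., 2026, Cor. D.2). *Let $\delta\in(0,1)$. Put $T_0=\lceil\log(2m/\delta)/\log(1/\alpha)\rceil$ if $\alpha>0$, and $T_0=1$ if $\alpha=0$. The decoder fails with probability at most $\delta$ whenever*

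$$
K\rho\ge\max\{2T_0,\ 8\log(2/\delta)\}.
$$

*Proof.* Every possible value $t$ of $T$ satisfies

$$
\Pr[\widehat S\ne S\mid T=t]\le\frac\delta2+2^{T_0-t}.
$$

For $t\ge T_0$, this follows from Thm. 3.1 because $m\alpha^{T_0}\le\delta/2$. For $t<T_0$, the right side exceeds $1$.

By (1), $\mathbb E[2^{-T}]=(1-\rho/2)^K\le e^{-K\rho/2}$. Averaging over $T$, and using $T_0\le K\rho/2$ and $\log2<3/4$, gives

$$
\Pr[\widehat S\ne S]\le\frac\delta2+\Big(\frac2e\Big)^{K\rho/2}\le\frac\delta2+e^{-K\rho/8}\le\delta.\qquad\square
$$
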